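# Gaussian trait noise caps the diversity of engineered ecosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Marsland and Mehta found that modest noise in consumer preferences makes several designed communities behave like random ones. Here we ask how well the best design can do. We consider $S$ species and $M$ resources, designed preference vectors of norm at most one, and independent Gaussian errors of variance $\sigma_c^2/M$. Maintenance costs are Gaussian with bounded means and fixed positive variance, and resources may respond to consumption in any monotone, locally Lipschitz way. For large communities, we prove that the expected surviving fraction is at most $\mathcal G((1+\sigma_c^{-2})M/S)$, where $\mathcal G$ is an explicit function from Gardner's theory of the perceptron. For $S<M$ and linear resources, specialists that share one staple resource achieve the implied extinct fraction up to a universal factor, and the two bounds meet as $\sigma_c\to\infty$. When $S/M\to1$, this design keeps more than 68% of its species at every fixed noise level, whereas a typical random ecosystem keeps half. At fixed $\sigma_c$, the largest community that can be designed to lose no species has asymptotically $(1+\sigma_c^{-2})M/(2\ln M)$ members. If resource concentrations must be nonnegative, the answer is $(\frac12+\sigma_c^{-2})M/(2\ln M)$, and MacArthur's model attains it.

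## I. Introduction

Natural communities routinely contain hundreds of species, and synthetic ecology would like to build communities of comparable diversity. The traits of an engineered strain, however, are known only approximately. Since May's work on random ecosystems [1], it has been understood that many small, uncontrolled interactions can together decide the fate of a community.

Cui, Marsland and Mehta [2] examined this effect in consumer-resource models. They added noise of strength $\sigma_c$ to identity, circulant and block preference matrices. Once the noise was comparable to the design, the communities became *typical*: their macroscopic properties matched those of a fully random ecosystem, in which about half of the species survive. They concluded that diverse communities may be hard to engineer. Three designs cannot settle this question, since other preferences, supplies or resource dynamics might do far better.

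Other work also treats one ensemble at a time. Replica and cavity calculations describe random preferences under several kinds of resource dynamics [3–6]. In particular, Ref. [5] derives a packing bound for externally supplied resources and asks what structured preferences would change. Rigorous results are available for random Lotka–Volterra systems [7, 8]. The closest theorems to ours concern the survival of every species. Bizeul and Najim [9] found the threshold $\sigma_c=1/\sqrt{2\ln M}$ for the identity plus noise. Ardeshir, Sanford and Hsu [10] proved that all $S$ isotropic Gaussian points in dimension $M$ become support vectors at $M=2S\ln S$. This is a coexistence threshold, because abundances act as Lagrange multipliers [11].

In this paper we prove limits that hold for all bounded designs and all monotone environments at once, and we give a design that reaches or approaches them. The thresholds of Refs. [9] and [10] appear as the weak-noise and strong-noise ends of one capacity law.

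### A. Models

Species $i=1,\dots,S$ has abundance $N_i$ and obeys

$$\frac{dN_i}{dt}=N_i\Big(\sum_{\alpha=1}^M\bar C_{i\alpha}R_\alpha-m_i\Big).$$

At steady state, the resource concentrations are a function $R=F(y)$ of the consumption load $y=\bar C^TN$. An **environment** is a locally Lipschitz map $F$ from an open set $\mathcal D\subset\mathbb R^M$ to $\mathbb R^M$ such that

$$(F(y)-F(y'))\cdot(y-y')\le0. \tag{1}$$

The two main models of Ref. [2] are

$$F(y)=K-y\quad\text{(linear)},\qquad F(y)=(K-y)_+\quad\text{(MacArthur)}. \tag{2}$$

The second allows resource extinction. Externally supplied resources, $F_\alpha=K_\alpha/(1+y_\alpha)$ with $K_\alpha\ge0$ and $y_\alpha>-1$, are also covered. In general, $F$ may couple different resources and need not be a gradient.

A **steady state** is an uninvadable equilibrium:

$$N_i\ge0,\qquad [\bar CF(\bar C^TN)]_i\le m_i,\quad\text{with equality if }N_i>0. \tag{3}$$

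As in Ref. [2], $\bar C=B+C$, where $B$ is designed and the $C_{i\alpha}$ are independent $\mathcal N(0,\sigma_c^2/M)$ variables. The costs $m_i\sim\mathcal N(\bar m_i,\sigma_m^2)$ are independent of each other and of $C$. We assume $\sigma_c,\sigma_m>0$. There is then almost surely at most one steady state (Appendix A). We write $S^*$ for its number of surviving species, and set $S^*=0$ if there is no steady state.

A **design** is a deterministic choice of $B$, $\bar m$ and $F$. It is **admissible** if every row satisfies $\|B_i\|\le1$ in Euclidean norm and $|\bar m_i|\le m_0$. The constants $m_0$ and $\sigma_m$ stay fixed as the system grows. The condition on $B$ holds whenever each species divides a unit uptake budget among the resources.

## II. Results

### A. A ceiling on the surviving fraction

Let $z$ be a standard normal variable with distribution function $\Phi$, and put $w_j(\Delta)=\mathbb E(\Delta+z)_+^j$. Define an increasing function on $(0,\infty)$ by

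$$\mathcal G(\kappa)=\Phi(\Delta),\qquad\text{where }w_2(\Delta)=\kappa.$$

This is the fraction of tight constraints in Gardner's optimal perceptron with $\kappa$ weights per pattern [12]. For any design, set

$$\Lambda=M+1+\max_i\Big(\frac{M\|B_i\|^2}{\sigma_c^2}+\frac{\bar m_i^2}{\sigma_m^2}\Big).$$

**Theorem 1.** *For every design, every $M\ge1$, $S\ge2$ and $r\ge0$,*

$$\frac{\mathbb E S^*}{S}\le\mathcal G\Big(\frac{(\sqrt\Lambda+r)^2+4}{S-1}\Big)+e^{-r^2/2}.$$

*In particular, for admissible designs with $\sigma_c$ fixed, $M\to\infty$ and $M/S\to\gamma\in(0,\infty)$,*

$$\limsup\frac{\mathbb E S^*}{S}\le\mathcal G(\kappa),\qquad\kappa=\gamma(1+\sigma_c^{-2}). \tag{4}$$

The proof (Appendix B) uses a symmetry. A surviving species has zero growth rate, so adding a multiple of its traits to those of another species changes no growth rate. The extra consumption is absorbed entirely by the first species, whose abundance moves to compensate. The noise contains such a multiple for every pair of species. Each abundance therefore has fluctuations of size at least about $\|N\|/\sqrt\Lambda$, which the environment cannot detect or correct. The ratios $N_i^2/\|N\|^2$ sum to one, so only a limited number of species can stay safely above these fluctuations.

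### B. A shared staple prevents typicality

Suppose $S<M$ and fix $\beta\in(0,1)$. In the **staple design**, species $i$ spends a fraction $\beta$ of its budget on its own resource and the rest on the common resource $M$:

$$B_{i\alpha}=\beta\delta_{i\alpha}+(1-\beta)\delta_{\alpha M},\qquad K=MB^T\mathbf 1. \tag{5}$$

Any bounded mean costs may be used. Private and shared resources were combined in Ref. [13] for a different purpose, the study of abundance correlations.

**Theorem 2.** *Use the staple design in the linear environment. Fix $\sigma_c$, and let $M\to\infty$ with $S<M$ and $M/S\to\gamma\in[1,\infty)$. Put $q=\gamma\beta^2/\sigma_c^2$. With probability tending to one, $S^*/S>\phi_-$, where $\phi_-$ is the unique solution in $(0,1)$ of*

$$\phi_-=\mathcal G\Big(\tfrac12\Big[\gamma+q+\sqrt{(\gamma+q)^2-4q\phi_-}\Big]\Big). \tag{6}$$

*Moreover, $\phi_->\mathcal G(\gamma+q-\min\{1,q\})$.*

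The proof is in Appendix C. Letting $\beta\to1$, we see that for $\gamma\ge1$ the best limiting fraction $\phi_{\rm opt}$ over admissible designs satisfies

$$\mathcal G\big(\kappa-\min\{1,\gamma\sigma_c^{-2}\}\big)\le\phi_{\rm opt}\le\mathcal G(\kappa). \tag{7}$$

**Weak noise.** For large $\kappa$, we have $1-\mathcal G(\kappa)\sim e^{-(\kappa-1)/2}/\sqrt{2\pi\kappa}$. The extinct fractions given by the two sides of Eq. (7) thus differ asymptotically by a factor of at most $\sqrt e$. By continuity, their ratio is bounded by a universal constant for all $\gamma\ge1$ and $\sigma_c>0$.

**Intermediate noise.** For $\gamma=1$ and $\beta\to1$, the bounds take the following rounded values.

| $\sigma_c$ | 0.5 | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|
| Ceiling, Eq. (4) | 0.98 | 0.85 | 0.74 | 0.68 |
| Staple design, Eq. (6) | 0.96 | 0.78 | 0.70 | 0.68 |

**Strong noise.** Both sides of Eq. (7) tend to $\mathcal G(\gamma)$, so Gardner's value is the exact optimum in this limit. At $\gamma=1$ it is about $0.681$, well above the typical value $1/2$. Off-target consumption can therefore exceed designed consumption by any fixed factor without making a community typical. The staple is weak for each species, but it acts on all species together.

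### C. Full coexistence and the effect of resource extinction

An engineer may require that no species be lost. This problem has a sharp threshold, which depends on whether concentrations can be negative.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $S\to\infty$. Set $\theta=1$ for general environments and $\theta=\frac12$ for environments with $F\ge0$.*

*(a) If $2S\ln S\ge(1+\varepsilon)(\theta+\sigma_c^{-2})M$, then $\mathbb P(S^*=S)\to0$ for every sequence of admissible designs. Here $\sigma_c$ may vary with $S$.*

*(b) If $\sigma_c$ is fixed and $2S\ln S\le(1-\varepsilon)(\theta+\sigma_c^{-2})M$, then $\mathbb P(S^*=S)\to1$ for the staple design with $\beta^2>1-\varepsilon$. This holds in the linear environment with $\theta=1$, and in MacArthur's environment with $\theta=\frac12$.*

The proofs are in Appendices D and E. At fixed noise, the capacity is therefore

$$S_{\max}\sim\frac{(\theta+\sigma_c^{-2})M}{2\ln M}. \tag{8}$$

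The term $M/\sigma_c^2$ comes from designed differences between species. The term $\theta M$ comes from the differences that the noise itself creates. Nonnegative concentrations remove exactly half of the second contribution and none of the first.

For $S=M$, part (a) rules out full coexistence above $\sigma_c=(1+o(1))/\sqrt{2\ln M}$. This is also sharp. Bizeul and Najim [9, Theorem 1.1] show that $(I+C^T)^{-1}\mathbf 1>0$ with probability tending to one if $\sigma_c\le(1-\varepsilon)/\sqrt{2\ln M}$. That vector gives the abundances, up to scale, for $B=I$ in the linear environment in the limit of large uniform supply. No admissible design improves their threshold.

## III. Discussion

The difficulty of engineering diverse communities, suggested in Ref. [2], cannot be removed by any admissible design. When $S$ is proportional to $M$, any fixed noise level eliminates a positive fraction of the species on average. Typicality is a stronger statement, and one shared resource is enough to defeat it.

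We have not determined the exact optimal fraction at finite $\sigma_c$, where Eqs. (4) and (6) leave a gap. Theorem 1 bounds a mean and may not be tight when $F\ge0$. Our upper bounds use Gaussian noise in both preferences and costs. They do not cover direct self-limitation, or cross-feeding that violates Eq. (1). Gaussian preferences can be negative, as in Ref. [2], and the staple design uses such coefficients to populate its unsupplied resources. It would be interesting to find the analogue of Eq. (8) for nonnegative noise.

## Appendix A: Model setup

Write $s=\sigma_c/\sqrt M$, and abbreviate "with probability tending to one" by w.h.p. Define the vectors

$$t_i=(\bar C_i/s,\,-m_i/\sigma_m),\qquad\rho=(sR,\,\sigma_m)$$

in $\mathbb R^{M+1}$. The growth rate of species $i$ is $t_i\cdot\rho$. The matrix with rows $t_i$ is $T=\mu+G$, where $\mu$ is deterministic and $G$ has independent standard normal entries. Note that $\mathbb E\|t_i\|^2\le\Lambda$.

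We say that $N$ is **pinned** on a set $I$ if the species in $I$ have zero growth rate and abundances of either sign, while the others satisfy Eq. (3). Steady states correspond to $I=\emptyset$.

**Lemma 1.** *For each $I$, there is almost surely at most one pinned state.*

*Proof.* This is the classical argument that monotone relations are single-valued almost everywhere. Fix $\bar C$, and let $N,N'$ be pinned states for costs $m,m'$. The defining conditions give

$$(N-N')\cdot(\bar CR-m)\ge0,\qquad(N'-N)\cdot(\bar CR'-m')\ge0.$$

Adding these and using Eq. (1) yields $(N-N')\cdot(m-m')\le0$. As $m_j$ alone varies, the possible values of $N_j$ thus form a nonincreasing relation. Such a relation is multivalued at only countably many points, and Fubini's theorem completes the proof. All sets and solutions involved are measurable, since the set of solution pairs $(T,N)$ is $\sigma$-compact. ∎

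We use two standard estimates for an $S\times D$ standard Gaussian matrix $G$ with $S\le D$ and $D\to\infty$. First, $\|G\|\le3\sqrt D$ w.h.p. Second, if $S=o(D)$, then w.h.p., uniformly over unit vectors $n$,

$$\|G^Tn\|^2=(1+o(1))D,\qquad\|(G^Tn)_+\|^2=(\tfrac12+o(1))D. \tag{A1}$$

This follows from Gaussian concentration on a $\delta$-net of size $(3/\delta)^S$ and the norm bound.

For the staple design, we divide $N,R,K,m$ by $M$. Both environments in Eq. (2) keep their form, $K$ becomes $B^T\mathbf 1$, and w.h.p.

$$\|m\|=o(1),\qquad\max_j|C_{jM}|=o(1). \tag{A2}$$

Let $\psi(u)=u$ in the linear environment and $\psi(u)=u_+$ in MacArthur's. The steady states are exactly the minimizers over $N\ge0$ of the convex function

$$\mathcal L(N)=\tfrac12\|\psi(K-\bar C^TN)\|^2+m\cdot N.$$

## Appendix B: An exact cavity solution

The usual cavity method removes a species and estimates how the rest respond. We instead pin the species and resample a part of the noise to which the rest do not respond. Conditioning on all but one direction of a Gaussian matrix is familiar in high-dimensional regression [14]. Here the direction is the random trait vector of the pinned species.

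**Lemma 2.** *Let $\mathcal F_i$ be generated by $t_i$ and the projections of the other $t_j$ onto $t_i^\perp$. There are an $\mathcal F_i$-measurable $\Delta_i\in[-\infty,\infty]$ and a standard normal $z_i$, independent of $\mathcal F_i$, such that the steady state satisfies*

$$\frac{N_i^2}{\|N\|^2}=\frac{(\Delta_i+z_i)_+^2}{\|t_i\|^2+(\Delta_i+z_i)_+^2}.$$

*The left side is read as zero if $S^*=0$, and the right side as one if $\Delta_i=\infty$.*

*Proof.* Let $\tilde N$ be pinned on $\{i\}$. For arbitrary real $a_j$, make the replacements

$$t_j\to t_j+a_jt_i\quad(j\ne i),\qquad\tilde N_i\to\tilde N_i-\sum_{j\ne i}a_j\tilde N_j.$$

They preserve $T^T\tilde N$, and hence $y$ and $\rho$. Since $t_i\cdot\rho=0$, they preserve all growth rates. They therefore give a bijection between the pinned states of the old and new communities.

It follows that the event that there is a unique pinned state belongs to $\mathcal F_i$. On this event, $T^T\tilde N$ and the vector $\tilde N_{-i}$ of other abundances are $\mathcal F_i$-measurable. With $e=t_i/\|t_i\|$,

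$$\|t_i\|\tilde N_i=e\cdot T^T\tilde N-\sum_{j\ne i}\tilde N_j\,(e\cdot t_j).$$

Given $\mathcal F_i$, the variables $e\cdot t_j$ are independent Gaussians of variance one. If $\tilde N_{-i}\neq0$, we obtain

$$\tilde N_i=\frac{\|\tilde N_{-i}\|}{\|t_i\|}(\Delta_i+z_i).$$

If $\tilde N_{-i}=0$, then $\tilde N_i$ is $\mathcal F_i$-measurable, and we set $\Delta_i=\infty$ when it is positive. In all remaining cases, set $\Delta_i=-\infty$.

Almost surely, species $i$ survives exactly when the pinned state exists and has $\tilde N_i>0$. In that case $N=\tilde N$, and the formula follows. ∎

*Proof of Theorem 1.* Put $\bar\Lambda=(\sqrt\Lambda+r)^2$. Gaussian concentration gives $\mathbb P(\|t_i\|^2>\bar\Lambda)\le e^{-r^2/2}$. For $p\in[0,1]$, let $Z=(\Phi^{-1}(p)+z)_+$ and define

$$H(p)=\mathbb E\frac{Z^2}{\bar\Lambda+Z^2}=\int_0^\infty\Phi(\Phi^{-1}(p)-u)\,d\Big(\frac{u^2}{\bar\Lambda+u^2}\Big).$$

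The derivative of the integrand in $p$ is $\exp(u\Phi^{-1}(p)-u^2/2)$, which is increasing. Thus $H$ is convex.

Let $p_i=\Phi(\Delta_i)\mathbb 1\{\|t_i\|^2\le\bar\Lambda\}$ and $\bar p=S^{-1}\sum_i\mathbb Ep_i$. Then $\mathbb ES^*/S\le\bar p+e^{-r^2/2}$. Lemma 2 and Jensen's inequality give

$$1\ge\sum_i\mathbb E\frac{N_i^2}{\|N\|^2}\ge\sum_i\mathbb EH(p_i)\ge SH(\bar p).$$

In particular $\bar p<1$, and we may assume $\bar p>0$. Evaluate the $w_j$ at $\Phi^{-1}(\bar p)$. The Gaussian Poincaré inequality gives $w_4\le w_2^2+4w_2$. By Cauchy–Schwarz,

$$\frac1S\ge H(\bar p)\ge\frac{w_2^2}{\bar\Lambda w_2+w_4}\ge\frac{w_2}{\bar\Lambda+4+w_2}.$$

Hence $w_2\le(\bar\Lambda+4)/(S-1)$, which is the finite-size bound. Taking $r=M^{1/4}$ gives Eq. (4). ∎

## Appendix C: Surviving fraction of the staple design

Put $k=\gamma+q$, so that $k\ge2\sqrt q$. The right side of Eq. (6) is continuous and decreasing in $\phi_-$, with values in $(0,1)$. The solution therefore exists and is unique. For $b=\min\{1,q\}$ we have $b(k-b)\ge q$, that is, $k^2-4q\ge(k-2b)^2$. This proves the last assertion of Theorem 2.

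### 1. A scalar problem

We omit the argument $\Delta$ from $w_j$ and $\Phi$. We use $w_2=\Delta w_1+\Phi$, $w_2'=2w_1$, $w_1'=\Phi$, and

$$w_1^2<\Phi w_2,\qquad\Phi^2<w_2-w_1^2<\Phi. \tag{C1}$$

The first two inequalities are Cauchy–Schwarz, the second applied to $\mathrm{Cov}(z,(\Delta+z)_+)=\Phi$. The third is Poincaré's inequality.

For $a\ge1$, define

$$\varrho(a)=\inf_\Delta\big(a\sqrt{w_2}-\Delta\big).$$

This function is concave, with $\varrho(1)=0$ and $\varrho(a)=o(a)$ at infinity. By Eq. (C1), $w_1/\sqrt{w_2}$ increases strictly from 0 to 1. For $a>1$ the infimum is therefore attained at a unique $\Delta(a)$, where

$$a=\frac{\sqrt{w_2}}{w_1},\qquad\varrho=\frac\Phi{w_1},\qquad\varrho'=\sqrt{w_2},\qquad\varrho^2<a^2-1. \tag{C2}$$

For $x\in\mathbb R^2$, set

$$U=(ka^2-q-2\sqrt q\,ax_1)_+^{1/2},\qquad\ell(a,x)=U-x_2.$$

**Lemma 3.** *On the set $\{a\ge1,\ \|x\|\le\varrho(a)\}$, the function $\ell$ attains a positive minimum $\ell^*$. Every minimizer has $a>1$, $\|x\|=\varrho(a)$ and $\Phi(\Delta(a))>\phi_-$.*

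*Proof.* The minimum exists because $\ell\to\infty$ as $a\to\infty$. It is not at $a=1$, since $\varrho'(a)\to\infty$ as $a\downarrow1$. For $a>1$, put $\tau=\sqrt{a^2-1}$. Using $\|x\|<\tau$ and $\gamma\ge1$,

$$U^2-x_2^2>q\tau^2+1+x_1^2-2\sqrt q\,ax_1\ge2\sqrt q\Big(\tau\sqrt{1+x_1^2}-|x_1|\sqrt{1+\tau^2}\Big)\ge0.$$

Thus $\ell$ is positive and smooth there.

Since $\partial\ell/\partial x_2=-1$, a minimizer has $\|x\|=\varrho$. With $W^2=qa^2+U^2$, the Lagrange conditions read

$$x=\frac{\varrho}{W}(\sqrt q\,a,\ U),\qquad ka-\sqrt q\,x_1=W\sqrt{w_2}.$$

Put $d=\sqrt q\,x_1/a$ and $D=k-d$. Then $aD=W\sqrt{w_2}$, and Eq. (C2) gives $dD=q\Phi$. Since $d<\sqrt q\le k/2$, we have $D>d$ and

$$D=\tfrac12\big[k+\sqrt{k^2-4q\Phi}\,\big].$$

Furthermore, by Eq. (C1),

$$D^2=\frac{w_2W^2}{a^2}=(D-d)w_2+q(w_2-w_1^2)<(D-d)w_2+dD.$$

Hence $w_2>D$, or $\Phi>\mathcal G(D)$. Comparison with Eq. (6) gives $\Phi>\phi_-$. ∎

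### 2. Gaussian comparison

We use the convex Gaussian min-max theorem [15], which builds on Gordon's inequality. Let $G,g,h$ have independent standard normal entries, and let $f$ be continuous on a product of compact sets. Define

$$V=\min_N\max_w\,[N^TGw+f(N,w)],\qquad V'=\min_N\max_w\,[\|N\|g\cdot w+\|w\|h\cdot N+f(N,w)].$$

Then $\mathbb P(V<c)\le2\mathbb P(V'\le c)$ for all $c$. If the sets are convex and $f$ is convex-concave, then also $\mathbb P(V>c)\le2\mathbb P(V'\ge c)$.

Let $\Sigma=\{N\ge0:\sum_iN_i=S\}$. Let $\Sigma_-$ be its compact subset of vectors with at most $\phi_-S$ nonzero entries. The concentrations of the first $M-1$ resources have norm $sS\,\Psi(N)$, where

$$\Psi(N)=S^{-1}\big\|(\beta/s)(\mathbf 1-N)-G^TN\big\|.$$

Here $G$ is $S\times(M-1)$, and vectors of length $S$ are padded with zeros. Writing the norm as a maximum over the unit ball, and changing signs of Gaussian variables, we obtain the comparison function

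$$\Psi'(N)=S^{-1}\Big(\big\|(\beta/s)(\mathbf 1-N)+\|N\|g\big\|-h\cdot N\Big)_+.$$

Take $g,h$ to be initial segments of infinite sequences. For $N\in\Sigma$, put $a=\|N\|/\sqrt S\ge1$ and $x=(g\cdot N,h\cdot N)/S$. Expanding the square gives, almost surely and uniformly on $\Sigma$,

$$\Psi'(N)=\ell(a,x)_++o(a). \tag{C3}$$

For a unit vector $e\in\mathbb R^2$, write $z_i=e_1g_i+e_2h_i$. Given a minimizer $(a,x)$ from Lemma 3, choose $e=x/\|x\|$ and $N_i\propto(\Delta(a)+z_i)_+$. The law of large numbers and Eq. (C2) give $\Psi'(N)\to\ell^*$. The comparison theorem therefore yields

$$\min_\Sigma\Psi\le\ell^*+o(1)\quad\text{w.h.p.} \tag{C4}$$

We next claim that, almost surely, no subsequence of vectors in $\Sigma_-$ has $\Psi'\le\ell^*+o(1)$. For every $e$ and $\Delta$, Cauchy–Schwarz gives

$$e\cdot x+\Delta\le a\Big(\frac1S\sum_{i:N_i>0}(\Delta+z_i)_+^2\Big)^{1/2}\le a\big(\sqrt{w_2(\Delta)}+o(1)\big). \tag{C5}$$

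This holds on a single event of probability one, since the empirical law of $(g_i,h_i)$ converges together with its second moments.

Suppose such a subsequence exists. Taking $\Delta$ very negative shows that $\|x\|\le\delta a+O(1)$ for every $\delta>0$. By Eq. (C3), $a$ is then bounded, so we may assume that $(a,x)$ converges. By Eq. (C5), the limit satisfies $\|x\|\le\varrho(a)$. It is therefore a minimizer in Lemma 3.

Take $e=x/\|x\|$ and $\Delta=\Delta(a)$ at this limit. Both inequalities in Eq. (C5) become equalities in the limit, so

$$\sum_{i:N_i=0}(\Delta+z_i)_+^2=o(S).$$

For each $\delta>0$, the support thus contains all but $o(S)$ of the indices with $\Delta+z_i>\delta$. This gives $\phi_-\ge\Phi(\Delta)$, contrary to Lemma 3. The claim follows. By the comparison theorem, for every deterministic sequence $\delta_M\to0$,

$$\min_{\Sigma_-}\Psi\ge\ell^*+\delta_M\quad\text{w.h.p.} \tag{C6}$$

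### 3. Restoring the staple

We have $2\mathcal L=s^2S^2\Psi^2+R_M^2+2m\cdot N$, where $s^2S^2$ is of order $S$. By Eq. (A2), uniformly over $N\ge0$,

$$R_M=(1-\beta)\Big(S-(1+o(1))\sum_jN_j\Big).$$

The triangle inequality also gives $\Psi(tN)\le\Psi(N)+|t-1|(\Psi(N)+O(1))$.

Rescale a minimizer of $\Psi$ on $\Sigma$ by a factor $1+o(1)$ so that $R_M=0$. By Eq. (C4), the steady state $N$ satisfies $2\mathcal L(N)\le s^2S^2(\ell^*+o(1))^2$ w.h.p. Hence $R_M^2\le O(S)+o(1)\sum_jN_j$, which forces $\sum_jN_j=(1+o(1))S$. It follows that $m\cdot N=o(S)$ and $\Psi(N)\le\ell^*+o(1)$.

The last bound persists when $N$ is rescaled to lie in $\Sigma$. By Eq. (C6), the rescaled vector is w.h.p. outside $\Sigma_-$. This proves Theorem 2. ∎

## Appendix D: Loss of coexistence above the capacity

If $S>M$, then $T$ almost surely has trivial kernel, so full coexistence is impossible. Assume $S\le M$. In this appendix, $N$ denotes the state pinned on all species. Full coexistence means that it exists and is positive.

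### 1. The law of the abundances given the resources

For $y\in\mathcal D$, put $R=F(y)$ and $\hat y=(y/s,-y\cdot R/\sigma_m)$. Let $P$ be the orthogonal projection onto $\rho^\perp$. A pinned state with load $y$ satisfies $T\rho=0$ and $T^TN=\hat y$.

**Lemma 4.** *On the event that it exists, the pair $(y,N)$ has density*

$$\frac{Q_y(N)}{\|N\|^{M+4}}\exp\Big(-\frac{\|\hat y-P\mu^TN\|^2}{2\|N\|^2}\Big),$$

*where each $Q_y$ is a nonnegative quadratic form.*

*Proof.* This is a Kac–Rice computation [16]. For fixed $\bar C$, apply the area formula to the locally Lipschitz map $N\mapsto m=\bar CF(\bar C^TN)$. By Lemma 1, its multiplicity is at most one almost everywhere.

The matrix $A=-DF(y)$ exists for almost every $y$, and its symmetric part is positive semidefinite by Eq. (1). The absolute Jacobian is therefore $\det(\bar CA\bar C^T)\ge0$. Averaging over $\bar C$ shows that the desired density is the density of $(\bar C^TN,T\rho)$ at $(y,0)$, multiplied by

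$$\mathbb E\big[\det(\bar CA\bar C^T)\,\big|\,\bar C^TN=y,\ T\rho=0\big].$$

In these expressions, $y$, $\rho$ and $N\ne0$ are held fixed.

The density of $T\rho$ at zero does not involve $N$. Given $T\rho=0$, the matrix $T$ has the law of $T'P$, where $T'$ is an unconditioned copy. Then $T^TN$ is Gaussian on $\rho^\perp$, with mean $P\mu^TN$ and covariance $\|N\|^2P$. It is related to $\bar C^TN$ by a linear bijection that does not involve $N$. This gives the exponential and the factor $\|N\|^{-M}$.

Put $n=N/\|N\|$. Under the full conditioning, $\bar C$ has the law of

$$\frac{ny^T}{\|N\|}+(I-nn^T)Y,$$

where $Y$ consists of the first $M$ columns of $sT'P$. The law of $Y$ does not depend on $N$. For any set $J$ of $S$ columns, the matrix determinant lemma gives

$$\det\bar C_J=\frac{y_J^T\,\mathrm{adj}(Y_J)\,N}{\|N\|^2}.$$

By the Cauchy–Binet formula, the expected determinant is a quadratic form in $N$ divided by $\|N\|^4$. ∎

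### 2. A one-dimensional estimate

**Lemma 5.** *Let $0<\eta\le1$ and $L,\chi>0$. Let $\pi=Qe^{-\Xi}$ be a probability density on $\mathbb R$, where $Q\ge0$ is a polynomial of degree at most two and $\Xi''\le\chi$ on $[-L,3L]$. Put $p=\int_{-\infty}^0\pi$ and $\Gamma=\exp((1+3\eta)^2L^2\chi/2)$. Then, for a constant $C_\eta$ depending only on $\eta$,*

$$\int_0^L\pi\le C_\eta(\Gamma p)^{\eta/4}.$$

*Proof.* We may assume $\Gamma p<1$. Let $Q^*=\max_{[-L,3L]}Q$. Any set of measure greater than $\eta L/2$ contains three points at mutual distances at least $\eta L/5$. Lagrange interpolation at such points shows that, for some $c=c(\eta)>0$, the subset of $[-L,3L]$ where $Q<cQ^*$ has measure at most $\eta L/2$.

We can therefore find $x_-\in[-\eta L,0]$ and $x_+\in[(1+\eta)L,(1+2\eta)L]$ with

$$Q(x_\pm)\ge cQ^*,\qquad\pi(x_-)\le\frac{2p}{\eta L},\qquad\pi(x_+)\le\frac2{\eta L}.$$

Each $x\in[0,L]$ equals $\lambda x_-+(1-\lambda)x_+$ with $\lambda\ge\eta/4$. Since $\Xi-\chi x^2/2$ is concave,

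$$\pi(x)\le c^{-1}\pi(x_-)^\lambda\pi(x_+)^{1-\lambda}\Gamma^\lambda\le\frac{2}{c\eta L}(\Gamma p)^{\eta/4}.$$

Integrating over $[0,L]$ proves the lemma. ∎

### 3. Proof of Theorem 3(a)

It suffices to argue along subsequences. If $\theta=\frac12$ and $S/M$ is bounded away from zero, then $M=o(S\ln S)$. The hypothesis then holds with $\theta=1$ and $\varepsilon/2$. We may thus assume $S=o(M)$ whenever $\theta=\frac12$.

There is an event $\Omega$, of probability tending to one, on which

$$\sqrt{(1-\theta)M}-o(\sqrt M)\le\|PG^Tn\|\le3\sqrt{M+1} \tag{D1}$$

for all unit vectors $n$ and all $y\in\mathcal D$. Only the lower bound for $\theta=\frac12$ needs explanation. The middle quantity is the distance from $G^Tn$ to the line $\mathbb R\rho$. When $F\ge0$, this line lies in the union of the nonnegative and nonpositive orthants. By Eq. (A1), the distance to either orthant is $(1+o(1))\sqrt{M/2}$.

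Choose $\eta>0$ with $(1+3\eta)^2(1+\eta)^2<1+\varepsilon$, and put $L=(1+\eta)/\sqrt S$. Let $x_i=N_i/\|N_{-i}\|$. By Lemma 4, the conditional density of $x_i$ given $(y,N_{-i})$ has the form in Lemma 5, with

$$\Xi(x)=\frac{M+4}2\ln(1+x^2)+\frac{\|u-xv\|^2}{2(1+x^2)},\qquad u=\frac{\hat y-\sum_{j\ne i}N_jP\mu_j}{\|N_{-i}\|},\qquad v=P\mu_i.$$

Write $\chi_0=(\theta+\sigma_c^{-2})M$. Admissibility gives $\|v\|^2\le M/\sigma_c^2+O(1)$.

At the realized state, $u-x_iv=PG^TN/\|N_{-i}\|$. On $\Omega\cap\{0<x_i\le L\}$, Eq. (D1) therefore implies

$$(1-\theta)M-o(\chi_0)\le\|u\|^2\le20\chi_0, \tag{D2}$$

with a deterministic error term. Let $A_i$ be the event that the pinned state exists, $N_{-i}>0$, and Eq. (D2) holds. It is determined by $(y,N_{-i})$. On $A_i$, uniformly for $|x|\le3L$,

$$\Xi''(x)=M+4+\|v\|^2-\|u\|^2+O(L\chi_0)\le(1+o(1))\chi_0.$$

Since $\chi_0/(2S)\le(\ln S)/(1+\varepsilon)$, Lemma 5 applies with $\Gamma\le S^{1-c}$ for some $c>0$.

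Let $E$ be the event of full coexistence. Let $E_i$ be the event that the pinned state exists, with $N_i<0$ and $N_{-i}>0$. Lemma 5 and Jensen's inequality give

$$\mathbb P(E\cap\Omega\cap\{x_i\le L\})\le C_\eta\big(\Gamma\,\mathbb P(E_i)\big)^{\eta/4}.$$

The $E_i$ are disjoint, so $\sum_i\mathbb P(E_i)\le1$. Also, at most $1+L^{-2}$ indices can have $x_i>L$. For large $S$, at least $\eta S/2$ indices therefore have $x_i\le L$. Averaging over $i$ and using Jensen's inequality again,

$$\frac\eta2\,\mathbb P(E\cap\Omega)\le C_\eta(\Gamma/S)^{\eta/4}\longrightarrow0.\qquad∎$$

## Appendix E: Coexistence below the capacity

We prove Theorem 3(b). Here $S=o(M)$ and $s^2S=O(1/\ln S)$. Let $C_1$ be the block of $C$ on the private resources $\alpha\le S$, and let $C_0$ be the block on $S<\alpha<M$. W.h.p., Eq. (A2) holds, and

$$\|C_1\|=o(1),\qquad\|\psi(-C_0^TN)\|^2=(\theta\sigma_c^2+o(1))\|N\|^2\quad\text{for all }N. \tag{E1}$$

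Moreover, w.h.p. the function $\frac12\|\psi(-C_0^TN)\|^2$ is strongly convex with modulus $\sigma_c^2/10$. To see this, take $N\ne0$ and a unit vector $v$. A column $c$ of $C_0$ lies in $\{c\cdot N<0,\ |c\cdot v|>s\}$ with probability $\Phi(-1)>0.15$. These sets form a class of VC dimension $O(S)=o(M)$. By the Vapnik–Chervonenkis inequality, w.h.p. each contains at least $M/10$ columns. Each such column adds at least $s^2$ to the second derivative along $v$.

We work on these events. All error terms below are deterministic and uniform in $i$.

**The community without species $i$.** Minimize $\mathcal L$ subject to $N_i=0$, either keeping or deleting resource $i$. Consider the trial vector $t(\mathbf 1-e_i)$, with $t=1+o(1)$ chosen to make $R_M=0$. It gives $2\mathcal L\le(\theta\sigma_c^2+o(1))S$. At the minimizer, on the other hand,

$$2\mathcal L\ge(\theta\sigma_c^2-o(1))\|N\|^2+\sum_{\alpha\le S}R_\alpha^2+R_M^2-o(\|N\|).$$

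Thus $\|N\|^2\le(1+o(1))S$ and $R_M=O(\sqrt S)$. Since $R_M\ge K_M-y_M$, we get $\sum_jN_j\ge(1-o(1))S$, and hence $\|N\|^2\ge(1-o(1))S$. Comparing the two bounds on $\mathcal L$ now gives

$$\|N\|^2\sim S,\qquad\sum_{\alpha\le S}R_\alpha^2=o(S),\qquad\|R\|^2\sim\theta\sigma_c^2S. \tag{E2}$$

At a steady state, $y\cdot R=m\cdot N$. In both environments, $(K-y)\cdot R=\|R\|^2$. Therefore $K\cdot R=\|R\|^2+m\cdot N$, which by Eq. (E2) means

$$(1-\beta)R_M=\theta\sigma_c^2+o(1). \tag{E3}$$

**Its private resource.** Let $(N',R')$ be the state without species $i$. Let $N^\circ$ be the state with resource $i$ deleted as well. Let $c$ be column $i$ of $C$, with its $i$th entry set to zero. Define $z_i,h_i$ by

$$c\cdot N^\circ=s\|N^\circ\|z_i,\qquad C_i\cdot R'=s\|R'\|h_i.$$

If $N^\circ$ or $R'$ is zero or not uniquely defined, use a fixed unit vector in its place, orthogonal to $e_i$ in the first case. The vector $N^\circ$ does not depend on $c$, and neither $R'$ nor $z_i$ depends on row $C_i$. Hence $z_i$ and $h_i$ are, unconditionally, independent standard normals. W.h.p. all $|z_i|,|h_i|\le2\sqrt{\ln S}$, so that $s\sqrt S\,z_i$ and $s\sqrt S\,h_i$ are bounded.

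The optimality conditions for the two states and strong convexity give

$$\frac{\sigma_c^2}{10}\|N'-N^\circ\|^2\le R_i'\;c\cdot(N'-N^\circ).$$

Since $\|c\|=o(1)$, we obtain $|c\cdot(N'-N^\circ)|=o(1)|R_i'|$. Consequently,

$$R_i'=\psi(\beta-c\cdot N')=\psi(\beta-s\sqrt S\,z_i)+o(1)\ge\beta-s\sqrt S\,z_i-o(1).$$

**Invasion.** Together with Eqs. (E2) and (E3), this shows that the growth rate of species $i$ in the community without it is at least

$$\beta^2+\theta\sigma_c^2-s\sqrt S\,\big(\beta z_i-\sqrt\theta\,\sigma_ch_i\big)-o(1).$$

This expression is nonpositive with probability at most

$$\exp\Big(-(1-o(1))\frac{(\theta+\beta^2\sigma_c^{-2})M}{2S}\Big)\le S^{-\beta^2/(1-\varepsilon)+o(1)}=o(1/S).$$

By a union bound, w.h.p. every species can invade the community formed without it. If the full steady state had $N_i=0$, it would coincide with that community, contradicting Eq. (3). Hence $S^*=S$ w.h.p. ∎
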